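# The rank prior as a hidden scale prior: exact convergence rates for Gaussian process tensor estimation without scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process prior with fixed scale and regularity $\alpha$ is minimax optimal at only one smoothness, $\beta=\alpha$. We ask what happens when such processes are multiplied into rank-one tensors of order $K$ and the number of terms has a geometric prior. We determine the exact polynomial rate of the tempered posterior for all $\alpha$, $\beta$ and $K\ge2$. Up to logarithms, it is minimax precisely when
$$\alpha-\tfrac{K-1}{2}\le\beta\le\alpha_K .$$
The threshold $\alpha_K$ is explicit, exceeds $\alpha$ for $K\ge3$, and equals $\alpha+\frac12-(1+o(1))\sqrt{2/K}$. For large $K$, the rank prior therefore gives almost all the adaptivity of a scale hyperprior. For $\beta>\alpha$ and $K\ge3$ it does so by overestimating the rank, which grows polynomially in the sample size even for a rank-one truth. If the rank is capped and the true factors lie in the RKHS, the posterior concentrates on the cap. Restoring the scale hyperprior does not ensure rank consistency.

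## 1. Introduction

Nonparametric tensor models describe interactions among $K$ inputs by a short sum of products of functions (Signoretto et al., 2013). Kanagawa et al. (2016) proposed a Bayesian estimator for this model and proved that it attains the minimax rate. Their prior has three layers: a Gaussian process on each factor, a hyperprior on the scale of each process, and a geometric prior on the rank.

The two hyperpriors are meant to do separate jobs. The scale layer handles smoothness. It is motivated by the theory of a single Gaussian process, whose squared rate at fixed scale is $n^{-2\min(\alpha,\beta)/(2\alpha+1)}$ (van der Vaart & van Zanten, 2008; Castillo, 2008). The rank layer handles model selection, and Kanagawa et al. interpret their risk bound as showing that the posterior concentrates near the true rank.

A sum of products of Gaussian processes is not Gaussian, however, and one function has many representations as such a sum. This suggests a question: *can the rank prior do the job of the scale prior?*

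In this paper we show that it largely can, and we find exactly how far. For a rough truth, the posterior can put different frequencies in different terms and move scale between the factors of each term. For a smooth truth and $K\ge3$, it can split one term into many small copies, which lowers the effective prior variance. Our lower bounds show that no other strategy does better. The main tool is a two-sided small ball estimate for sums of products of Gaussian processes that is uniform in the number of terms.

## 2. Problem formulation

Let $(\mathcal X_k,P_k)$, $1\le k\le K$, be probability spaces, with $K\ge2$ and $P=P_1\times\cdots\times P_K$. We write $\|\cdot\|$ for the $L_2$ norm on any of these spaces or their products. We observe
$$Y=f^*+n^{-1/2}Z,\qquad f^*=\sum_{r=1}^{d^*}\bigotimes_{k=1}^K u_r^{(k)},$$
where $Z$ is Gaussian white noise on $L_2(P)$. Each mode has one kernel, shared by all terms.

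**Assumption 1** *The kernel of mode $k$ has eigenfunctions $(e_{k,j})_{j\ge1}$ forming an orthonormal basis of $L_2(P_k)$. Its eigenvalues $\mu_{k,1}\ge\mu_{k,2}\ge\cdots$ satisfy $j^{1+2\alpha}\mu_{k,j}\to a_k\in(0,\infty)$, for some $\alpha>0$.*

This assumption is in force throughout. Brownian motion satisfies it with $\alpha=1/2$. The corresponding entropy exponent of Kanagawa et al. is $s=1/(1+2\alpha)$.

Put $\|u\|_\beta^2=\sum_jj^{2\beta}\langle u,e_{k,j}\rangle^2$. For fixed $d^*$ and $R$, let $\mathscr F_\beta$ be the set of $f^*$ as above with all $\|u_r^{(k)}\|_\beta\le R$. The RKHS $\mathcal H_k$ corresponds to $\beta=\alpha+1/2$. Fixing all factors but one shows that the minimax squared risk over $\mathscr F_\beta$ is at least $cn^{-2\beta/(2\beta+1)}$ (Tsybakov, 2009).

## 3. Estimation without scaling

### 3.1. The prior

Let $\mathrm{GP}_k$ be the centered Gaussian process with the $k$th kernel. Let $\Pi_d$ be the law of $f=\sum_{r\le d}\bigotimes_kf_r^{(k)}$ with independent $f_r^{(k)}\sim\mathrm{GP}_k$. For a fixed $\xi\in(0,1)$, the prior is
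$$\Pi=\sum_{d=1}^{d_{\max}}\pi(d)\Pi_d,\qquad\pi(d)\propto\xi^d .$$
This is the prior of Kanagawa et al. with every scale set to one.

### 3.2. The posterior and its risk

For a fixed $\eta\in(0,1)$, set
$$\Pi(\mathrm df\mid Y)\propto e^{\eta\ell_n(f)}\Pi(\mathrm df),\qquad\ell_n(f)=\sqrt n\,Z(f-f^*)-\tfrac n2\|f-f^*\|^2 .$$
The temperature condition of Kanagawa et al. corresponds to $\eta\le1/2$. We study the posterior risk
$$\mathcal R_n(f^*)=\mathrm E\int\|f-f^*\|^2\,\Pi(\mathrm df\mid Y).$$
By Jensen's inequality, it bounds the risk of the posterior mean $\hat f$ from above.

## 4. Convergence rate analysis

All proofs are in the supplementary material, which follows the references.

### 4.1. The exact rate

For $\delta\in[0,1]$ and $1\le j\le K$, define
$$\psi_j(\delta)=\delta\Big(\frac12-\frac jK\Big)+\alpha\max\{1,j(1-\delta)\},\qquad\psi=\min_j\psi_j,\qquad\alpha_K=\max_{[0,1]}\psi,$$
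and put
$$\gamma=\begin{cases}K\beta/(1+2\alpha-2\beta),&\beta<\alpha-\frac{K-1}2,\\ \beta,&\alpha-\frac{K-1}2\le\beta\le\alpha_K,\\ \alpha_K,&\beta>\alpha_K.\end{cases}$$

**Theorem 1** *Let $\beta>0$ and $n\le d_{\max}\le\infty$. There is a constant $C$ such that, for all large $n$,*
$$n^{-\frac{2\gamma}{2\gamma+1}}(\log n)^{-C}\le\sup_{f^*\in\mathscr F_\beta}\mathcal R_n(f^*)\le n^{-\frac{2\gamma}{2\gamma+1}}(\log n)^{C}.$$
*If $\beta\ge\alpha_K$, the lower bound holds at each nonzero $f^*\in\mathscr F_\beta$.*

*The upper bound also holds for $\mathrm E\,n^{-1}\sum_i(\hat f-f^*)^2(x_i)$ in regression with standard Gaussian noise and i.i.d. inputs $x_i$ that have a bounded density with respect to $P$.*

Since $\gamma<\beta$ in the first and third cases, the middle case is the exact range of adaptation.

**Proposition 2** *We have*
$$\alpha_2=\alpha,\qquad\alpha_3=\alpha+\frac{\alpha}{2+12\alpha},\qquad\alpha_4=\alpha+\frac{\alpha}{1+8\alpha}.$$
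*For every $K\ge3$, $\alpha<\alpha_K<\alpha+\frac12$. For fixed $\alpha$, $\alpha+\frac12-\alpha_K\sim\sqrt{2/K}$ as $K\to\infty$.*

A scale hyperprior adapts over $0<\beta\le\alpha+1/2$, and the range in Theorem 1 fills out this interval as $K\to\infty$. It never includes the endpoint. So for a truth in the RKHS the posterior does need scaling, as Kanagawa et al. expected, but the loss in the exponent vanishes as $K$ grows.

To see where $\psi$ comes from, approximate $\bigotimes_ku_k$ by
$$\sum_{r=1}^D\bigotimes_k\big(D^{-1/K}u_k+g_{r,k}\big),\qquad g_{r,k}\sim\mathrm{GP}_k .$$
The part of the error of degree $j$ in the $g$'s has typical size $D^{j/K-1/2}$. When $K\ge3$, duplication shrinks the linear part but inflates the parts of high degree. With $D=N^\delta$, an event of prior probability about $e^{-N}$ reduces the degree-$j$ part to $N^{-\psi_j(\delta)}$ and no further. The best compromise is $\alpha_K$.

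### 4.2. The posterior distribution of the rank

The gain for smooth truths requires a diverging rank.

**Theorem 3** *Let $K\ge3$, $\beta>\alpha$ and $0\ne f^*\in\mathscr F_\beta$.*

*(a) Suppose $d_{\max}\ge n$, and put $\delta_\gamma=\min\{\delta:\psi(\delta)\ge\gamma\}>0$. For every $\delta<\delta_\gamma$,*
$$\Pi\big(d>n^{\delta/(2\gamma+1)}\mid Y\big)\to1\quad\text{in probability}.$$

*(b) If $d_{\max}\ge d^*$ is fixed, or if $\pi$ is the point mass at $d^*$, then $\mathcal R_n(f^*)\ge n^{-2\alpha/(2\alpha+1)}(\log n)^{-C}$ for large $n$.*

For example, take three Brownian factors and a rank-one truth with factors in the RKHS. Up to logarithms, the posterior that is told the true rank has risk at least $n^{-1/2}$. With the geometric prior, the risk is $n^{-9/17}$ and the rank is at least $n^{3/17-o(1)}$.

For a fixed rank we can also find the leading constant of the marginal likelihood $m_d=\int e^{\eta\ell_n}\mathrm d\Pi_d$. For a family of factors $U=(u_r^{(k)})_{r\le d,\,k\le K}$, write
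$$f_U=\sum_r\bigotimes_ku_r^{(k)},\qquad v_{r,k}=\bigotimes_{l\ne k}u_r^{(l)},\qquad M_k(U)=\sum_rv_{r,k}v_{r,k}^\top.$$
Define $\Gamma(U)=\sum_ka_k^s\operatorname{tr}\big(M_k(U)^s\big)$ and $\Gamma_d=\inf\{\Gamma(U):f_U=f^*\}$, with $\inf\emptyset=\infty$.

**Theorem 4** *Let $K\ge3$, and let $f^*\ne0$ have its factors in the spaces $\mathcal H_k$. Here $\eta=1$ is also allowed. There is $A_0=A_0(s,\eta)>0$ such that, for each $d$,*
$$(\eta n)^{-s}\log m_d\to-A_0\Gamma_d\quad\text{in probability}.$$
*Moreover, $\Gamma_{d+1}<\Gamma_d$ whenever $\Gamma_d<\infty$. Hence, for every fixed $d_{\max}\ge d^*$,*
$$\Pi(d=d_{\max}\mid Y)\to1\quad\text{in probability}.$$

### 4.3. The rank under the scale hyperprior

We now return to the original prior, in which each factor is divided by $\sqrt\lambda$ for an independent $\lambda\sim\mathrm{Exp}(1)$.

**Theorem 5** *Under this prior, let $d_{\max}\ge K\ge3$. There is an $f^*$ of rank two, with factors in the spaces $\mathcal H_k$, such that $\Pi(d\ge K\mid Y)\to1$ in probability.*

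This leaves the risk bounds of Kanagawa et al. intact, but shows that they do not imply rank consistency.

## 5. Related work

The closest results are those of Kanagawa et al. (2016) and Imaizumi & Hayashi (2016). The former obtain adaptivity through the scale hyperprior. The latter use products of Gaussian processes with a kernel matched to the true smoothness. To our knowledge, neither adaptation nor an exact rate has been proved for fixed-scale product priors with unmatched smoothness.

For a single process, adaptation by scaling is studied by Szabó et al. (2013) and van Waaij & van Zanten (2016). Heavy-tailed coefficients give another route (Agapiou & Castillo, 2024; Agapiou et al., 2026). Priors on a basis size or a network width also adapt (Kim et al., 2025; Nguyen et al., 2026), but there a larger model is needed to approximate the truth. Here the truth already lies in the support of $\Pi_{d^*}$, and the extra terms serve only to redistribute prior mass.

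Nakajima & Sugiyama (2011) observed that Bayesian matrix factorization regularizes through its parametrization. Duplicated components and inconsistent component counts are known in mixture models (Rousseau & Mengersen, 2011; Miller & Harrison, 2014). The tensor in Theorem 5 comes from the standard border rank example (de Silva & Lim, 2008).

Our passage from prior mass to posterior statements is standard (Castillo, 2008; Bhattacharya et al., 2019). Lemma 7 uses the entropy method of Kuelbs & Li (1993). The estimate for a single product inside Lemma 8 is a variant of a bound of Vershynin (2020); see also Hu & Paouris (2024).

## 6. Conclusion and discussion

In a Gaussian process tensor prior, the rank also acts as a scale parameter. It gives adaptation over an explicit interval of smoothness, and its posterior need not estimate the true rank.

Theorem 1 does not determine the powers of the logarithm, and it requires $\eta<1$. Our lower bounds are for the white noise model. Outside the range of adaptation they concern the posterior distribution, and we have not excluded a faster rate for its mean.

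---

# Supplementary material

Constants $c,C>0$ may change from line to line and depend on the fixed parameters of the problem. The integer $N$ is always sufficiently large.

## A. Preliminaries

We use the following known facts. Here $X$ is a centered Gaussian element of a separable Hilbert space, with RKHS $\mathcal H$. For (G1), (G2) and (G5), see Li & Shao (2001).

- **(G1)** $\Pr(\|X-t\|\le\epsilon)\le\Pr(\|X\|\le\epsilon)$ for all $t$.
- **(G2)** $\Pr(X-h\in E)\ge e^{-\|h\|_{\mathcal H}^2/2}\Pr(X\in E)$ for $h\in\mathcal H$ and Borel sets $E=-E$.
- **(G3)** $\Pr(X\in E\cap F)\ge\Pr(X\in E)\Pr(X\in F)$ for closed symmetric convex $E,F$ (Royen, 2014).
- **(G4)** If $\zeta\sim N(0,I_m/m)$ and $0\ne B\succeq0$, then $\Pr(\|\zeta\|^2>2)\le e^{-cm}$ and $\Pr(\zeta^\top B\zeta<\operatorname{tr}B/(2m))\le e^{-\operatorname{tr}B/(16\|B\|)}$ (Laurent & Massart, 2000).
- **(G5)** If $g\sim\mathrm{GP}_k$, then $-\log\Pr(\|g\|\le\epsilon)\asymp\epsilon^{-1/\alpha}$ for $0<\epsilon\le1$.

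Write $B(\epsilon)=\{\|f-f^*\|\le\epsilon\}$.

**Lemma 6** *Let $\Pi$ be any prior with $\Pi(B(\epsilon_n))\ge e^{-n\epsilon_n^2}$, where $n\epsilon_n^2\to\infty$. Then $\mathcal R_n(f^*)\le C\epsilon_n^2$. There is also $M=M(\eta)$ such that $\Pi(E_n\cap B(M\epsilon_n))\le e^{-3n\epsilon_n^2}$ implies $\Pi(E_n\mid Y)\to0$ in probability.*

*Proof.* Put $c_\eta=\eta(1-\eta)/2$, so that $\mathrm Ee^{\eta\ell_n(f)}=e^{-c_\eta n\|f-f^*\|^2}$. Let $m=\int e^{\eta\ell_n}\mathrm d\Pi$. Jensen's inequality on $B(\epsilon_n)$ gives
$$\log m\ge-\tfrac32n\epsilon_n^2+\eta\sqrt n\,Z(h)$$
for a deterministic $h$ with $\|h\|\le\epsilon_n$. Jensen's inequality under the posterior gives
$$c_\eta n\int\|f-f^*\|^2\,\Pi(\mathrm df\mid Y)\le\log\int e^{c_\eta n\|f-f^*\|^2+\eta\ell_n}\mathrm d\Pi-\log m .$$
The integral on the right has mean one, so taking expectations proves the first claim.

Next, $m\ge e^{-2n\epsilon_n^2}$ with probability tending to one. With $c_\eta M^2=3$, we have $\mathrm E\int_{E_n}e^{\eta\ell_n}\mathrm d\Pi\le2e^{-3n\epsilon_n^2}$. Markov's inequality proves the second claim. ∎

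The first argument also applies to regression. Given the inputs, $\ell_n$ has the same form with the empirical norm. The expected squared empirical norm of $f-f^*$ is at most $C\epsilon_n^2$ on $B(\epsilon_n)$.

## B. Small balls for sums of products

Let $g_{r,k}\sim\mathrm{GP}_k$ be independent. For $1\le D\le N$ and $\emptyset\ne S\subseteq\{1,\dots,K\}$, put
$$T_S=\sum_{r\le D}\bigotimes_{k\in S}g_{r,k},\qquad\rho_j(D)=\sqrt D\,\max\{N,(N/D)^j\}^{-\alpha}.$$

**Lemma 7** *With probability at least $\exp(-N\log^CN)$, we have $\|T_S\|\le C\rho_{|S|}(D)$ for all $S$ simultaneously.*

*Proof.* Let $\omega_j=j^{2\alpha}/\log^2(ej)$. Define a Hilbert norm $\|\cdot\|_*$ by giving the squared coordinate $(j_k)_{k\in S}$ the weight $\prod_k\omega_{j_k}$. This norm is multiplicative on products, and $\mathrm E\|g_{r,k}\|_*^2<\infty$.

We claim that every centered Gaussian $T$ with $\mathrm E\|T\|_*^2\le\sigma^2$ satisfies
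$$\Pr(\|T\|\le\sigma L^{-\alpha})\ge\exp\big(-CL\log^C(eL)\big)\qquad(L\ge1).\tag{1}$$
A coordinate of weight at most $16L^{2\alpha}$ has $\prod_kj_k\le CL\log^C(eL)$, so the number of such coordinates obeys a bound of the same form. Each point of the ellipsoid $\{\|T\|_*\le2\sigma\}$ has norm at most $C\sigma$ and lies within $\sigma L^{-\alpha}/2$ of its projection on these coordinates. The ellipsoid is therefore covered by $\exp(CL\log^C(eL))$ balls of radius $\sigma L^{-\alpha}$. It has probability at least $3/4$, so (G1) gives (1).

Now reveal the modes in order. At mode $k$, impose three conditions:

1. $\|g_{r,k}\|\le C(N/D)^{-\alpha}$ and $\|g_{r,k}\|_*\le C$ for all $r$;
2. $\|T_S\|\le C'\sqrt D\,(N/D)^{-\alpha|S|}$ whenever $\max S=k$;
3. $\|T_S\|\le C'\sqrt D\,N^{-\alpha}$ whenever $\max S=k$.

Fix earlier modes that satisfy condition 1. Every constraint above is then closed, symmetric and convex in $(g_{r,k})_r$.

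By (1) with $L=N/D$, (G3) and independence over $r$, condition 1 has probability at least $\exp(-N\log^CN)$. Given condition 1, the $g_{r,k}$ remain independent and symmetric, so $\mathrm E\|T_S\|^2\le CD(N/D)^{-2\alpha|S|}$. For large $C'$, condition 2 thus has conditional probability at least $1/2$.

Without conditioning on mode $k$, each $T_S$ in condition 3 is Gaussian with $\mathrm E\|T_S\|_*^2\le CD$. By (1) with $L=N$, each of these constraints has probability at least $\exp(-N\log^CN)$. Combine the constraints by (G3) and multiply over $k$. ∎

**Lemma 8** *Let $v_1,\dots,v_D$ be vectors of norm at least one in a Hilbert space. For every $S\ne\emptyset$ and every $t$,*
$$\Pr\Big(\Big\|\sum_{r\le D}\Big(\bigotimes_{k\in S}g_{r,k}\Big)\otimes v_r-t\Big\|\le c\rho_{|S|}(D)\Big)\le e^{-cN}.$$

*Proof.* Take $S=\{1,\dots,j\}$ and $m=\lceil\max\{N^{1/j},N/D\}\rceil$. Then $\rho_j(D)\asymp\sqrt D\,m^{-j\alpha}$ and $\min\{Dm,m^j\}\ge N$.

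In each mode $k\in S$, keep the first $m$ coordinates and multiply the $i$th by $(\mu_{k,m}/\mu_{k,i})^{1/2}$. This contraction sends $g_{r,k}$ to $(m\mu_{k,m})^{1/2}\zeta_{r,k}$, where $\zeta_{r,k}\sim N(0,I_m/m)$ and $(m\mu_{k,m})^{1/2}\asymp m^{-\alpha}$. It therefore suffices to prove, for all $t$, that
$$\Pr(\|X-t\|^2\le cD)\le e^{-cN},\qquad X=\sum_r\zeta_{r,1}\otimes\cdots\otimes\zeta_{r,j}\otimes v_r .$$

Put $z_r=\zeta_{r,2}\otimes\cdots\otimes\zeta_{r,j}\otimes v_r/\|v_r\|$, $q=2^{-j}\min\{D,m^{j-1}\}$ and $\theta=D/q$. Starting from $M_0=0$, call $r$ *good* if
$$\|z_r\|^2\le2^{j-1}\quad\text{and}\quad z_r^\top A_rz_r\ge2^{-j},\qquad\text{where }A_r=(I+M_{r-1}/\theta)^{-1}.$$
Set $M_r=M_{r-1}+z_rz_r^\top$ if $r$ is good, and $M_r=M_{r-1}$ otherwise.

We show that, given the past, $r$ is good with probability at least $1-e^{-cm}$. We have $\operatorname{tr}(I-A_r)\le\operatorname{tr}M_{r-1}/\theta\le m^{j-1}/2$. So the compression of $A_r$ to $(\mathbb R^m)^{\otimes(j-1)}\otimes v_r$ has norm at most one and normalized trace (trace divided by dimension) at least $1/2$. Contract it on both sides with $\zeta_{r,2},\dots,\zeta_{r,j}$ in turn, applying (G4) each time to the normalized partial trace. Outside an event of probability $Ce^{-cm}$, each $\|\zeta_{r,k}\|^2$ is at most 2, and each step at most doubles the norm and keeps at least half the normalized trace. This proves the assertion.

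Hence at least $D/2$ indices are good, except with probability $2^De^{-cmD/2}\le e^{-c'N}$. In that case the matrix determinant lemma gives
$$\log\det(I+M_D/\theta)\ge\tfrac D2\log(1+2^{-j}/\theta)\ge2^{-j-2}q .$$
Given $(z_r)$, the vector $X$ is centered Gaussian with covariance at least $m^{-1}I_m\otimes M_D$. Gaussian integration yields
$$\mathrm Ee^{-m\|X-t\|^2/(2\theta)}\le\det(I+M_D/\theta)^{-m/2}.$$
By Markov's inequality, $\Pr(\|X-t\|^2\le2^{-j-3}D)\le\exp(-2^{-j-4}mq)\le e^{-cN}$. ∎

## C. The exponent

**Proof of Proposition 2.** We have $\psi(0)=\alpha$. For $K=2$, $\psi_1\equiv\alpha$, so $\alpha_2=\alpha$.

Let $K\ge3$. For an integer $1\le i\le\min\{K-1,1+K\alpha\}$, take $\delta=iK\alpha/(1+(i+1)K\alpha)$. Then $\delta/K\le\alpha(1-\delta)$ and $(i+1)\alpha(1-\delta)=\alpha+\delta/K$. These relations give $\psi_j(\delta)\ge\alpha+\delta(\frac12-i/K)$ for $j>i$, and the same bound is immediate for $j\le i$. Thus
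$$\alpha_K\ge\alpha+\frac{\alpha\,i(K-2i)}{2+2(i+1)K\alpha}.\tag{2}$$
Taking $i=1$ shows that $\alpha_K>\alpha$. For $K=3,4$, the increasing function $\psi_1$ meets the nonincreasing function $\psi_2$ at this $\delta$, so (2) with $i=1$ is an equality.

Let $\delta^*>0$ maximize $\psi$. We claim that
$$\frac{\delta^*}{K(1-\delta^*)}\le\min\Big\{\alpha,\ \alpha+\frac12-\alpha_K\Big\}.\tag{3}$$
Define $\bar\delta$ by $\bar\delta/K=\alpha(1-\bar\delta)$. Then $\psi_j(\bar\delta)=\bar\delta/2+(\alpha-j\bar\delta/K)_+$ is smallest at $j=K$. Since $\psi_K$ is strictly decreasing, $\delta^*\le\bar\delta$. This is the first bound in (3).

Next let $i=\min\{K,\lfloor1/(1-\delta^*)\rfloor\}$. From $\alpha<\alpha_K\le\psi_i(\delta^*)=\alpha+\delta^*(\frac12-i/K)$ we get $i<K/2$. Hence $\delta^*/(1-\delta^*)<i<K/2$, and
$$\alpha+\tfrac12-\alpha_K\ge\frac{1-\delta^*}2+\frac{i\delta^*}K\ge\frac{(1+i)\delta^*}K\ge\frac{\delta^*}{K(1-\delta^*)}.$$
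This proves (3), and with it $\alpha_K<\alpha+\frac12$.

Finally, (2) with $i\sim\sqrt{K/2}$ gives $\alpha+\frac12-\alpha_K\le(1+o(1))\sqrt{2/K}$. The first inequality of the last display then forces $\delta^*\to1$. It also gives
$$\alpha+\tfrac12-\alpha_K\ge\frac{1-\delta^*}2+\frac{(\delta^*)^2}{K(1-\delta^*)}\ge\delta^*\sqrt{2/K}.\qquad∎$$

The next lemma chooses the number of copies and the factor scales for each frequency block.

**Lemma 9** *Let $\beta\le\alpha_K$, $\kappa=\alpha+\frac12-\beta$ and $0\le x\le\gamma/\beta$. There are $\delta\in[0,1]$ and $y\in\mathbb R$ such that, with $b_j=\delta/2-jy+\alpha\max\{1,j(1-\delta)\}$:*

*(i) $b_j\ge\gamma-\beta x$ for $1\le j\le K$;*

*(ii) $Ky\ge\delta+\beta x$;*

*(iii) $y\ge x(\alpha+\frac12)-(1-\delta)/2$;*

*(iv) $x\kappa\le\delta+K(1-\delta)/2$.*

*Proof.* If $(K-1)\beta x\ge K(\gamma-\alpha)$, take $\delta=0$ and $y=\alpha-\gamma+\beta x$. Then $b_j=j(\gamma-\beta x)$, which gives (i), and (ii) is the hypothesis of this case. Conditions (iii) and (iv) follow from $x\le1$, $\gamma\le\beta$ and $\gamma\kappa/\beta\le K/2$.

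Otherwise $\gamma=\beta>\alpha$, so $K\ge3$, and (iv) holds for every $\delta$ because $x\kappa\le1/2$. The function
$$y(\delta)=\max_{j<K}\frac{\beta+\delta/2-\alpha\max\{1,j(1-\delta)\}}{K-j}$$
is continuous and increasing, with $Ky(0)\ge K(\beta-\alpha)/(K-1)>\beta x$. Since $\psi(\delta^*)\ge\beta$, we also have $Ky(\delta^*)\le\delta^*$. So some $\delta\le\delta^*$ satisfies $Ky(\delta)=\delta+\beta x$. Take $y=y(\delta)$, which gives (ii).

For $j<K$, (i) holds by the definition of $y$, with equality at some $j_0$. For $j=K$, we have $b_K+\beta x=\psi_K(\delta)\ge\psi_K(\delta^*)\ge\beta$.

For (iii), put $t=y/(1-\delta)$. By (3), $0\le t\le\min\{\alpha,\kappa\}$. Therefore
$$b_1-b_{j_0}=(j_0-1)y-\alpha\big(j_0(1-\delta)-1\big)_+\le t\delta\le\kappa\delta,$$
$$b_1=\alpha+\delta/2-y\ge\delta(\alpha+\tfrac12).$$
It follows that $\beta(1-x)=b_{j_0}\ge b_1-\kappa\delta\ge\beta b_1/(\alpha+\frac12)$. Thus $b_1\le(1-x)(\alpha+\frac12)$, which is (iii). ∎

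## D. Prior mass and the proofs of Theorems 1 and 3

**Proposition 10** *For each $f^*\in\mathscr F_\beta$ there is $d\le N\log^CN$ such that*
$$\Pi_d\big(B(N^{-\gamma}\log^CN)\big)\ge\exp(-N\log^CN).$$
*The constants are uniform over $\mathscr F_\beta$.*

*Proof.* We may assume $\beta\le\alpha_K$, since the classes are nested.

Suppose that $D\le N$ and $D\|h_k\|_{\mathcal H_k}^2\le CN$ for all $k$. We have
$$\sum_{r\le D}\bigotimes_k(h_k+g_{r,k})=D\bigotimes_kh_k+\sum_{S\ne\emptyset}T_S\otimes\bigotimes_{k\notin S}h_k .$$
The event in Lemma 7 is symmetric. So by (G2), with $\Pi_D$-probability at least $\exp(-N\log^CN)$,
$$\Big\|f-D\bigotimes_kh_k\Big\|\le C\sum_{S\ne\emptyset}\rho_{|S|}(D)\prod_{k\notin S}\|h_k\|.\tag{4}$$

Split each true factor into the coordinate blocks $2^l\le j<2^{l+1}$ and expand the products. For levels $(l_k)$, write $2^{l_k}=N^{x_k}$ and $x=\sum_kx_k$. By orthogonality, the products with $x>\gamma/\beta$ sum to a function of norm at most $d^*R^KN^{-\gamma}$. At most $C\log^KN$ products remain. Each has the form $N^{-\beta x}\bigotimes_kv_k$, where $\|v_k\|\le R$ and $\|v_k\|_{\mathcal H_k}\le CN^{x_k(\alpha+1/2)}$.

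For such a product, take $\delta$ and $y$ from Lemma 9. By (ii)–(iv), there are numbers $y_k$ with
$$x_k(\alpha+\tfrac12)-\tfrac{1-\delta}2\le y_k\le y,\qquad\sum_ky_k=\delta+\beta x .$$
Put $D=\lceil N^\delta\rceil$ and $h_k=(N^\delta/D)^{1/K}N^{-y_k}v_k$. The product equals $D\bigotimes_kh_k$, and $D\|h_k\|_{\mathcal H_k}^2\le CN$. For $|S|=j$ we have $\sum_{k\notin S}y_k\ge\delta+\beta x-jy$. So the corresponding term of (4) is at most $CN^{-b_j-\beta x}\le CN^{-\gamma}$, by (i).

Assign disjoint groups of prior terms to the different products, and multiply their probabilities. ∎

**Proposition 11** *Let $f^*\ne0$, $d\le N$ and $\Psi=\max\{\psi(\delta):0\le\delta\le\log_Nd\}$. With $c$ depending on $\|f^*\|$ but not on $d$,*
$$\Pi_d\big(B(cN^{-\Psi}/\log N)\big)\le e^{-cN}.$$

*Proof.* Put $w_r=\prod_k\|f_r^{(k)}\|$ and $w_r^S=\prod_{k\notin S}\|f_r^{(k)}\|$. A subscript $(D)$ denotes the $D$th largest value.

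Fix $S\ne\emptyset$ and $D\le d$. Condition on the modes outside $S$, select the $D$ terms with the largest $w_r^S$, and condition on all other terms too. Lemma 8 and a union bound show that, outside an event of probability $2^KNe^{-cN}$,
$$\|f-f^*\|\ge c\,w^S_{(D)}\,\rho_{|S|}(D)\qquad\text{for all }S\text{ and }D.\tag{5}$$

Suppose that (5) holds and that $\|f-f^*\|\le\tau N^{-\Psi}$, where $\tau=c_0/\log N$. Given $D=N^\delta\le d$, choose $j$ with $\psi_j(\delta)=\psi(\delta)$. Then
$$\rho_j(D)=D^{1-j/K}N^{-\psi(\delta)}\ge D^{1-j/K}N^{-\Psi}.$$
The geometric mean of $w_r^S$ over all $S$ of size $j$ is $w_r^{1-j/K}$. By the pigeonhole principle, one such $S$ has $w^S_{(D')}\ge w_{(D)}^{1-j/K}$ with $D'=\lceil2^{-K}D\rceil$. Since $\rho_j(D')\asymp\rho_j(D)$, inequality (5) gives
$$(Dw_{(D)})^{1-j/K}\le C\tau<1 .$$
This forces $j<K$ and $Dw_{(D)}\le C\tau$.

Summing over $D$ gives $\|f\|\le C\tau(1+\log N)$. For small $c_0$ this is less than $\|f^*\|/2$, which contradicts $\|f-f^*\|\le\tau N^{-\Psi}$. ∎

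**Proof of Theorem 1.** Apply Proposition 10 with $N=\lceil n^{1/(2\gamma+1)}\rceil$. The rank it provides is at most $n$, and $\pi(d)\ge(1-\xi)\xi^{d-1}$. So Lemma 6 applies with $\epsilon_n=n^{-\gamma/(2\gamma+1)}\log^Cn$. This proves both upper bounds.

When $\gamma=\beta$, the minimax bound applied to $\hat f$ gives the lower bound on the supremum. For the other claims it suffices to prove
$$\Pi\big(B(N^{-\gamma}\log^{-C}N)\big)\le e^{-cN}\tag{6}$$
for the relevant $f^*$. Indeed, with $N=\lceil n\epsilon_n^2\log n\rceil$, Lemma 6 then shows that this ball has vanishing posterior mass. Since $\pi(d>N)\le\xi^N$, only ranks $d\le N$ matter in (6).

If $\beta\ge\alpha_K$, Proposition 11 gives (6) for every nonzero $f^*$.

Now let $\beta<\alpha-(K-1)/2$. Take $f^*=u\otimes e_{2,1}\otimes\cdots\otimes e_{K,1}$ with $\langle u,e_{1,j}\rangle=cj^{-\beta-1/2}/\log(ej)$. This lies in $\mathscr F_\beta$ for small $c$. Put
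$$\phi=m^{-1/2}\sum_{m<j\le2m}e_{1,j}\otimes e_{2,1}\otimes\cdots\otimes e_{K,1}.$$
Then $\|\phi\|=1$ and $\langle f^*,\phi\rangle\ge cm^{-\beta}/\log m$. Under $\Pi_d$, there are independent standard normals $\zeta_{r,k}$ with
$$|\langle f,\phi\rangle|\le Cm^{-\alpha-1/2}\sum_r\prod_k|\zeta_{r,k}|\le Cm^{-\alpha-1/2}\Big(\sum_{r,k}\zeta_{r,k}^2\Big)^{K/2}.$$
For $d\le N$, the sum of squares is at most $2KN$ except with probability $e^{-cN}$. Choose $m=\lceil(N^{K/2}\log^2N)^{1/\kappa}\rceil$, where $\kappa=\alpha+\frac12-\beta$. On that event,
$$\|f-f^*\|\ge cm^{-\beta}/\log m>N^{-\gamma}\log^{-C}N,$$
which proves (6). ∎

**Proof of Theorem 3.** (a) Since $\psi(0)=\alpha<\gamma$, we have $\delta_\gamma>0$. Take $\epsilon_n$ as above and $N=\lceil n\epsilon_n^2\log n\rceil$. For $d\le N^\delta$, the exponent $\Psi$ in Proposition 11 is bounded by a constant smaller than $\gamma$. The ball in that proposition therefore contains $B(M\epsilon_n)$. Apply Lemma 6 to $E_n=\{d\le N^\delta\}$.

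(b) Truncate each true factor at coordinate $N$. The error is $O(N^{-\alpha})$ and the squared RKHS norms are $O(N)$. By (4) with $D=1$, Lemma 6 applies with $\epsilon_n=n^{-\alpha/(2\alpha+1)}\log^Cn$. For bounded $d$, the inequality $\psi\le\psi_1$ gives $N^\Psi\le CN^\alpha$. So Proposition 11 yields (6) with $\alpha$ in place of $\gamma$, and we conclude as before. ∎

## E. Proof of Theorem 4

*Step 1: the variational problem.* We show that $f_{U_i}\to f^*$ implies $\liminf_i\Gamma(U_i)\ge\Gamma_d$. Let $V_k\subset\mathcal H_k$ be the span of the true factors in mode $k$. Projecting all factors onto these finite-dimensional spaces preserves the convergence and does not increase $\Gamma$.

If $\Gamma(U_i)$ is bounded, so are the $\|v_{r,k}\|$ and the $w_r=\prod_k\|u_r^{(k)}\|$. Pass to a subsequence on which each $w_r$ converges. Setting the terms with $w_r\to0$ to zero does not increase $\Gamma$. In the other terms, $\|u_r^{(k)}\|=w_r/\|v_{r,k}\|$ is bounded below, and hence also above. Compactness proves the claim. It also shows that a finite $\Gamma_d$ is attained with factors in the $V_k$.

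Replace a nonzero term of a minimizer by two copies, multiplying each factor by $2^{-1/K}$. Its contribution to every $M_k$ is multiplied by $2^{2/K-1}<1$. Thus $\Gamma_{d+1}<\Gamma_d$.

*Step 2: upper bound on $m_d$.* Fix an integer $J$ and a small $\tau>0$. By Riemann summation, as $t\to\infty$,
$$F_k(t):=\frac12\sum_{j>J}\Big[\log(1+t\mu_{k,j})-\frac{(1+\tau)\eta\,t\mu_{k,j}}{1+t\mu_{k,j}}\Big]\sim A_\tau(a_kt)^s,$$
where
$$A_\tau=\frac12\int_0^\infty\Big[\log(1+u^{-1/s})-\frac{(1+\tau)\eta}{1+u^{1/s}}\Big]\mathrm du .$$
We have $A_0>0$ because $\log(1+z)>z/(1+z)$, and we take $\tau$ small enough that $A_\tau>\tau$. Then $F_k(t)\ge(A_\tau-\tau)(a_kt)^s-C$ for all $t\ge0$.

Let $\mathsf P_S$ project onto the coordinates with $j_k>J$ exactly for $k\in S$. This splits $\ell_n$ as $\sum_S\ell_S$, with independent noise blocks. Write the block $S=\{k\}$ as $Z_k=(Z_{k,j})_{j>J}$, where $Z_{k,j}\in\mathbb R^{J^{K-1}}$. Let $\Omega$ be the event that $\|\mathsf P_\emptyset Z\|^2\le L$ and
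$$\sum_{J<j\le i}\big(Z_{k,j}Z_{k,j}^\top-(1+\tau)I\big)\preceq LI\qquad\text{for all }k\text{ and }i>J.$$
By the strong law of large numbers, $\Pr(\Omega)\to1$ as $L\to\infty$.

We bound $\mathrm E[m_d1_\Omega]$. The blocks with $|S|\ge2$ can be dropped, since they are independent of $\Omega$ and $\mathrm Ee^{\eta\ell_S}\le1$. Let $U$ consist of the first $J$ coordinates of all factors. On $\Omega$,
$$\ell_\emptyset\le L-\tfrac n4\|f_U-\mathsf P_\emptyset f^*\|^2 .$$
Given $U$, the blocks $\mathsf P_{\{k\}}f$ are independent centered Gaussians. Put $B=\eta n\operatorname{diag}(\mu_{k,j})_{j>J}\otimes M_k(U)$ and $\theta=\mathsf P_{\{k\}}f^*$. Integrating $e^{\eta\ell_{\{k\}}}$ over this block gives
$$\det(I+B)^{-1/2}\;e^{\frac\eta2Z_k^\top B(I+B)^{-1}Z_k}\;e^{-\eta\sqrt nZ_k^\top(I+B)^{-1}\theta-\frac{\eta n}2\theta^\top(I+B)^{-1}\theta}.$$
On $\Omega$, summation by parts in $j$ bounds the product of the first two factors by $C\exp(-\sum_iF_k(\eta n\lambda_i))$, where the $\lambda_i$ are the eigenvalues of $M_k(U)$. The last factors are independent over $k$ and have mean at most one. Hence
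$$\mathrm E[m_d1_\Omega]\le C\sup_U\exp\Big(-\tfrac{\eta n}4\|f_U-\mathsf P_\emptyset f^*\|^2-(A_\tau-\tau)(\eta n)^s\,\Gamma(U)\Big).$$

Given $\Gamma'<\Gamma_d$, Step 1 provides $\epsilon>0$ such that $\Gamma(U)\ge\Gamma'$ whenever $\|f_U-f^*\|\le2\epsilon$. Choose $J$ with $\|f^*-\mathsf P_\emptyset f^*\|\le\epsilon$. For large $n$, the supremum is at most $\exp(-(A_\tau-\tau)(\eta n)^s\Gamma')$. Apply Markov's inequality, and let $L\to\infty$, $\tau\to0$ and $\Gamma'\uparrow\Gamma_d$. This gives the upper bound, including the case $\Gamma_d=\infty$.

*Step 3: lower bound on $m_d$.* Let $U$ be a minimizer with factors in the $V_k$, and fix $\tau>0$. The Gram matrix $G_k$ of $(v_{r,k})_r$ has the same nonzero eigenvalues as $M_k(U)$. The vectors $\zeta_{k,j}=(Z(e_{k,j}\otimes v_{r,k}))_r$ are i.i.d. $N(0,G_k)$ over $j$.

Write $f_r^{(k)}=u_r^{(k)}+g_{r,k}$ and $x_{k,j}=(\langle g_{r,k},e_{k,j}\rangle)_r$. Let $Q$ make the $x_{k,j}$ independent with laws $N(\bar x_{k,j},\Sigma_{k,j})$, where
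$$\Sigma_{k,j}=\big(\mu_{k,j}^{-1}I+\eta n(G_k+\tau I)\big)^{-1},\qquad\bar x_{k,j}=\eta\sqrt n\,\Sigma_{k,j}\zeta_{k,j}\,1\{j\le n^s\log n\}.$$
The Gibbs variational inequality on the space of factors gives
$$\log m_d\ge\eta\,\mathrm E_Q\ell_n-\mathrm{KL}(Q\,\|\,\Pi_d).$$

We have $\mathrm E\bar x_{k,j}\bar x_{k,j}^\top\preceq\Sigma_{k,j}\preceq C\min\{\mu_{k,j},1/n\}I$. Consequently, for each fixed $u$,
$$\mathrm E_Q\|g_{r,k}\|^2=O_P(n^{s-1}),\qquad\mathrm E_Q\langle g_{r,k},u\rangle^2=O_P(n^{-1}),\qquad\|\mathrm E_Qg_{r,k}\|_{\mathcal H_k}^2=O_P(n^s\log n).$$
Expand $f-f^*=\sum_k\Delta_k+\Delta'$, where $\Delta_k=\sum_rg_{r,k}\otimes v_{r,k}$ and each term of $\Delta'$ contains at least two $g$'s. The following contributions are $o_P(n^s)$.

- In $n\mathrm E_Q\|f-f^*\|^2$, all terms other than $n\sum_k\mathrm E_Q\|\Delta_k\|^2$. Indeed, $\mathrm E_Q\|\Delta'\|^2=O_P(n^{2s-2})$, and $\mathrm E_Q\langle\Delta_k,\Delta_l\rangle=O_P(1/n)$ for $k\ne l$.
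- The noise term $\sqrt n\,Z(\mathrm E_Q\Delta')$. The factors of $\mathrm E_Q\Delta'$ lie in deterministic spaces of dimension $O(n^s\log n)$. A net argument bounds $Z$ on unit product vectors from these spaces by $O_P((n^s\log n)^{1/2})$. So this term is $O_P(n^{(3s-1)/2}\sqrt{\log n})$.
- The effect of the shifts $u_r^{(k)}\in\mathcal H_k$ on the divergence, which is $O_P((n^s\log n)^{1/2})$.

Since $\|\Delta_k\|^2\le\sum_jx_{k,j}^\top(G_k+\tau I)x_{k,j}$, what remains is a Gaussian calculation:
$$\log m_d\ge\sum_{k,j}\Big[\tfrac{\eta^2n}2\zeta_{k,j}^\top\Sigma_{k,j}\zeta_{k,j}\,1\{j\le n^s\log n\}-\tfrac12\log\det\big(I+\eta n\mu_{k,j}(G_k+\tau I)\big)\Big]-o_P(n^s).$$
The sum has variance $O(n^s\log n)$. By Riemann summation, its mean divided by $(\eta n)^s$ has a limit, and this limit tends to $-A_0\Gamma(U)$ as $\tau\to0$. This proves the lower bound.

The last assertion of the theorem follows because $\Pi(d\mid Y)\propto\pi(d)m_d$. ∎

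## F. Proof of Theorem 5

Let $\nu_k$ be the law of $g/\sqrt\lambda$, where $g\sim\mathrm{GP}_k$ and $\lambda\sim\mathrm{Exp}(1)$. Note that $(1-s)/\alpha=2s$. For small $\epsilon$, all $t$, and $u\in\mathcal H_k$,
$$\nu_k(\|\cdot-t\|\le\epsilon)\le2e^{-c\epsilon^{-2s}},\qquad\nu_k(\|\cdot-u\|\le\epsilon)\ge e^{-C(1+\|u\|_{\mathcal H_k}^2)\epsilon^{-2s}}.\tag{7}$$
For the first bound, split at $\lambda=\epsilon^{-2s}$ and use (G1) and (G5). For the second, restrict to $\lambda\in[\epsilon^{-2s},\epsilon^{-2s}+1]$ and use (G2) and (G5).

Dropping the mode index, take
$$f^*=f_h=h^{-1}\big[(e_1+he_2)^{\otimes K}-e_1^{\otimes K}\big],\qquad0<h\le1 .$$
This has rank two. It also equals the $K$-term sum $\sum_k(e_1+he_2)^{\otimes(k-1)}\otimes e_2\otimes e_1^{\otimes(K-k)}$, whose factors have RKHS norms bounded uniformly in $h$. By (7), Lemma 6 applies with $\epsilon_n=C_1n^{-1/(2+2s)}$, where $C_1$ does not depend on $h$.

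As $h\to0$, $f_h$ tends to $W_K=\sum_ke_1^{\otimes(k-1)}\otimes e_2\otimes e_1^{\otimes(K-k)}$. We recall why $W_K+te_1^{\otimes K}$ has rank at least $K$ for every $t$. In any decomposition, some last factor $z$ has $\langle z,e_2\rangle\ne0$. Contract the last mode with a functional that kills $z$ and sends $e_1$ to 1. This gives a decomposition of $W_{K-1}+t'e_1^{\otimes(K-1)}$ with one term fewer, and induction finishes the argument.

Consequently, for every $L$ there are $h,\epsilon>0$ such that any sum of fewer than $K$ terms within $\epsilon$ of $f_h$ has a term of norm at least $L$. If not, we could project the factors onto $\operatorname{span}(e_1,e_2)$, balance their norms, and pass to a limit. This would decompose $W_K$ into fewer than $K$ terms.

A term of norm at least $L$ has $\prod_{l\ne k}\|f_r^{(l)}\|\ge L^{1-1/K}$ for some $k$. Given all other factors, the event $B(M\epsilon_n)$ then confines $f_r^{(k)}$ to a ball of radius $M\epsilon_nL^{-(1-1/K)}$. By (7) and a union bound over $(r,k)$,
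$$\Pi\big(d<K,\ B(M\epsilon_n)\big)\le2K^2\exp\big(-cL^{2s(1-1/K)}(M\epsilon_n)^{-2s}\big).$$
Since $\epsilon_n^{-2s}\asymp n\epsilon_n^2$ with constants independent of $h$, the right side is at most $e^{-3n\epsilon_n^2}$ for a large fixed $L$ and all large $n$. Lemma 6 completes the proof. ∎
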